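\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\J}{\mathbb J}
\newcommand{\Ha}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Variational approximation of Gilbert--Steiner networks with many terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the Ginzburg--Landau type energies proposed by Bonafini, Orlandi and Oudet for the single sink Gilbert--Steiner problem, allowing the number of terminals to depend on $\eps$. For $0<\alpha<1$ and terminals on the boundary $\R^d$ of a half-space, we prove that the minimal energy is asymptotically the logarithmic average, over $r\in(\eps,1)$, of the irrigation cost at resolution $r$, uniformly over all configurations. The approximation of the true cost turns out to be uniform in the number of terminals exactly when $\alpha>1-1/d$. In the other cases we compute the worst possible loss.
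\end{abstract}

\section{Introduction}

Let $A=(P_1,\dots,P_N)$ be a family of unit masses in $\R^d$, $d\ge2$, to be carried to the origin, and let $0\le\alpha<1$. The Gilbert--Steiner problem \cite{Gi,Xia,BCM} reads
$$
I(A)=\min\Big\{\int\theta^\alpha\,d\Ha^1\ :\ \theta=\sum_{i=1}^N\mathbf 1_{\lambda_i},\ \lambda_i\text{ a curve from }P_i\text{ to }0\Big\},
\leqno{(I_\alpha)}
$$
and $\alpha=0$ gives the Steiner tree problem. Following their planar study \cite{BOO1}, Bonafini, Orlandi and Oudet \cite{BOO} attach a Ginzburg--Landau field to each source, force its vortex line to end at the source and at the sink, and integrate the $\ell^{1/\alpha}$ norm of the $N$ energy densities. For fixed terminals, this energy divided by $|\log\eps|$ recovers the optimal cost.

Since every terminal brings a new field, it is natural to ask how small $\eps$ has to be in terms of $N$, and what the energy computes when $\eps$ is not that small. We are not aware of previous work on this question. The number of fields is fixed in \cite{BOO1,BOO}, in the related model \cite{BLMO}, and in the general theory \cite{ABO,CO}. Diverging numbers of vortex lines have been studied for a single field \cite{BJOS}, and branched transport arises from superconductivity by a different mechanism in \cite{CGOS}. Other phase field models use a fixed number of unknowns \cite{BLS,CFM,OS}. Among these results the closest are those of Monteil \cite{Mo} on the functional of \cite{OS}: uniform upper bounds up to constants for $\alpha>1-1/d$, and convergence of minima for diffuse data, based on the planar $\Gamma$-limit of \cite{OS}.

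In this paper we answer the question for every $0<\alpha<1$. We keep the energy of \cite{BOO} but change the way the vortices are anchored. There the terminals are brought to the boundary by removing disjoint tubes, which by itself costs an energy of order $N$ (Remark \ref{rem:tubes}). We regard instead $\R^d$ as the boundary of a half-space in $\R^{d+1}$, which puts no restriction on $(I_\alpha)$. If $\F_\eps(A)$ is the least energy, our main result (Theorem \ref{thm:main}) is
\begin{equation}\label{eq:law}
\F_\eps(A)=\beta\int_\eps^1I(A,r)\,\frac{dr}r+o(1)\,|\log\eps|\,I(A),
\end{equation}
uniformly over all $N$ and all $A$ in the unit ball. Here $\beta$ is the usual vortex constant, and $I(A,r)$ is the optimal cost when each source may first be moved for free by a distance at most $r$.

Suppose, for instance, that $N^{1-\alpha}\le\eps^{-s}$ and that the sources have mean distance at least $1/4$ from the sink. We deduce (Theorem \ref{thm:loss}) that the smallest possible value of $\F_\eps(A)/(\beta|\log\eps|I(A))$ converges to
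\begin{equation}\label{eq:Phi}
\Phi_\alpha(s)=\begin{cases}
1&\text{if }\alpha>1-1/d,\\
1-s/2&\text{if }\alpha=1-1/d,\ s\le1,\\
1/(2s)&\text{if }\alpha=1-1/d,\ s\ge1,\\
(1-s)_+&\text{if }\alpha<1-1/d.
\end{cases}
\end{equation}
Above the irrigability exponent no relation between $N$ and $\eps$ is needed, and one approximates the irrigation cost of arbitrary measures in every dimension (Corollary \ref{cor:diffuse}). At and below that exponent, uniform accuracy holds if and only if $\log N=o(|\log\eps|)$. For $\alpha=0$ we do not prove \eqref{eq:law} for general configurations, but we obtain the exact loss for lattices (Proposition \ref{prop:steiner}).

The plan is the following. Section \ref{sec:pre} fixes the setting. In Section \ref{sec:scales} we show that optimal networks split into almost independent ranges of scales. In Section \ref{sec:approx} we prove lower and upper bounds which are uniform in $N$, and derive the main results.

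\section{Preliminaries and notations}\label{sec:pre}

We set $n=d+1$, write $X=(x,t)\in\R^d\times\R$, and identify $\R^d$ with the boundary of $\Omega=\{t>0\}$. Let $\omega_d=|B_1^d|$ and $\beta=(d-1)^{d/2}\omega_d$. A \emph{configuration} is a finite family $A=(P_i)$ in $\bar B_1^d\setminus\{0\}$, with repetitions allowed. Unless otherwise stated $0\le\alpha<1$, with $0^0=0$, and $0<\eps<1/2$. Constants $C,c>0$ depend only on $d$, $\alpha$, the potential $W$ below, and their subscripts. They never depend on $N$, $A$ or $\eps$.

\smallskip
\textbf{The coupling norm.} Let $\Psi$ be the $\ell^{1/\alpha}$ norm ($\ell^\infty$ if $\alpha=0$). We freely use Minkowski's inequality $\Psi(\int f)\le\int\Psi(f)$. If $g$ runs over a family of sets of indices with cardinalities $n_g$, and $f_i,\phi_g\ge0$, the triangle inequality gives
\begin{equation}\label{eq:tri}
f_i\le\sum_{g\ni i}\phi_g\ \text{ for all }i\quad\Longrightarrow\quad\Psi(f)\le\sum_gn_g^\alpha\phi_g .
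\end{equation}
The next observation is a version of the random aggregation used in network design (see, e.g., \cite{GKR}).

\begin{lemma}\label{lem:rep}
Partition the indices into classes and pick a uniformly random representative in each class. Let $\hat\imath$ be the representative of the class of $i$. Then $\mathbb E\,\Psi((f_{\hat\imath})_i)^p\le\Psi(f)^p$ for all $f\in[0,\infty)^N$ and all finite $p\in[1,1/\alpha]$.
\end{lemma}

\begin{proof}
This is clear for $\alpha=0$. Otherwise $\mathbb E\sum_if_{\hat\imath}^{1/\alpha}=\sum_if_i^{1/\alpha}$, and Jensen's inequality applies.
\end{proof}

\textbf{Ginzburg--Landau functionals.} Let $W\in C^1(\R^d)$ vanish on $\mathbb S^{d-1}$ and satisfy $W(y)\ge c(1-|y|)^2$. For $U=(u_1,\dots,u_N)$ with $u_i\in W^{1,d}_{\rm loc}(\bar\Omega;\R^d)$, put
\[
e_\eps(u)=\frac1d|Du|^d+\frac1{\eps^d}W(u),\qquad
F_\eps(U)=\int_\Omega\Psi\big(e_\eps(u_1),\dots,e_\eps(u_N)\big)\,dX .
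\]
In \cite{BOO} the potential has weight $\eps^{-2}$. We have relabelled the parameter as in \cite{CO}, so that $\eps$ is the radius of a vortex core.

\smallskip
\textbf{Boundary data.} Let $\iota(X)=X/|X|^2$. For $P\in\R^d\setminus\{0\}$ define
\[
v_P(x)=\frac{\iota(x)-\iota(P)}{|\iota(x)-\iota(P)|},\qquad h_P(X)=\frac{|P|}{|X|\,|X-P|}\le\frac1{|X|}+\frac1{|X-P|}.
\]
The dipole $v_P$ has opposite unit degrees at $P$ and $0$. Since $\iota$ is conformal and $|\iota(X)-\iota(P)|=|X-P|/(|X||P|)$,
\begin{equation}\label{eq:dv}
|D_xv_P|=\sqrt{d-1}\,h_P(x),\qquad|D_Pv_P|=\sqrt{d-1}\,\frac{|x|}{|P|\,|x-P|}.
\end{equation}
We set
\[
\F_\eps(A)=\inf\{F_\eps(U):u_i=v_{P_i}\text{ on }\partial\Omega\},\qquad
\D(A)=\int_{\R^n}\Psi(h_{P_1}^d,\dots,h_{P_N}^d)\,dX .
\]

\begin{remark}\label{rem:tubes}
Consider the domain of \cite{BOO}, with disjoint tubes around $N$ segments of length between $1/2$ and $2$. Along the middle thirds the radii are comparable, so the collars obtained by doubling them have bounded overlap. Extend $u_i$ by its constant boundary value into the other tubes. By the trace inequality and scale invariance, it has energy at least $c$ on each cross-section of the $i$-th collar. The total energy is therefore at least $cN$, while the optimal cost is $O(N^{1-c})$. So that anchoring requires $|\log\eps|\ge cN^c$.
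\end{remark}

\textbf{Currents and Jacobians.} For integral $1$-currents $M=(M_i)$ with multiplicities $m_i$, the $\Psi$-mass is $\|M\|_\Psi=\int\Psi((|m_i|)_i)\,d\Ha^1$. For a map $u$ from $\R^{d+k}$ to $\R^d$, let $Ju=du^1\wedge\dots\wedge du^d$ and let $\star Ju$ be the associated $k$-current. We use the following result for a single field, from \cite[Theorem 1.1]{ABO}. See \cite[Proposition D]{CO} for the present normalization and the local form of the lower bound.

\begin{theorem}\label{thm:ABO}
Let $k\in\{0,1\}$, let $O\subset\R^{d+k}$ be an open ball, and let $u_\eps\in W^{1,d}(O;\bar B_1^d)$ satisfy $\int_Oe_\eps(u_\eps)=O(|\log\eps|)$ along a sequence $\eps\to0$. Up to a subsequence, $e_\eps(u_\eps)/(\beta|\log\eps|)$ converges weakly$^*$ to a measure $\mu$, and $\omega_d^{-1}{\star Ju_\eps}$ converges to an integer rectifiable $k$-current $M$, without boundary in $O$, such that $|M|\le\mu$.
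\end{theorem}

\section{Gilbert--Steiner problems and scales}\label{sec:scales}

In this section we compare optimal networks with networks that collect the mass in stages. Recall that, if the sources occupy $k$ points, some optimal network is a tree with at most $2k$ straight edges, contained in the convex hull of the terminals \cite{Gi,BCM}. The cost is subadditive under unions and concatenations. Curves in $\R^n$ may be allowed, since projection onto $\R^d$ does not increase the cost.

\begin{definition}
The cost at resolution $r$ is $I(A,r)=\inf I(A')$, where $A'=(P_i')$ ranges over all families in $\R^d$ with $|P_i'-P_i|\le r$.
\end{definition}

It is nonincreasing in $r$ and vanishes for $r\ge1$. From $\theta^\alpha\ge N^{\alpha-1}\theta$, and by adding the segments $[P_i,P_i']$, we get
\begin{equation}\label{eq:basic}
I(A)\ge N^{\alpha-1}\sum_i|P_i|,\qquad I(A)-Nr\le I(A,r)\le I(A).
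\end{equation}

\begin{lemma}\label{lem:snap}
If $Z=(z_i)$ satisfies $|z_i-P_i|\le\rho$, then
\[
I(Z)\le I(A,r)+(r+\rho)\sum_{z\ne0}\#\{i:z_i=z\}^\alpha .
\]
\end{lemma}

\begin{proof}
Take a network for an admissible $A'$. Send all the masses located at $z\ne0$ to a random representative $P'_{\hat\imath}$ of $\{i:z_i=z\}$, and then along its curve. Apply Lemma \ref{lem:rep} to $f_i=\mathbf 1_{\lambda_i}(x)$ and integrate.
\end{proof}

\textbf{Hierarchies.} A \emph{hierarchy of step} $m\ge2$ consists of a translate of the dyadic grid of $\R^d$ and a residue class $\J\subset\Z$ modulo $m$. A cube of level $j$ (that is, of side $2^j$) is \emph{active} if its distance from $0$ is at least $2^{j+1}$. Let $z_i^j$ be the centre of the cube of level $j$ containing $P_i$ if that cube is active, and $z_i^j=0$ otherwise. Subcubes of active cubes are active, so $z_i^j$ determines $z_i^l$ for $l\ge j$. Moreover $|z_i^j-P_i|\le C2^j$.

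For $j\in\J$ and each value $z$ of $z_i^{j+m}$, consider the optimal cost of carrying the masses with $z_i^{j+m}=z$ from their positions $z_i^j$ to $z$. Let $I_j$ be the sum of these costs over $z$, and put
\[
b_j=2^j\sum_{z\ne0}\#\{i:z_i^j=z\}^\alpha,\qquad b=\sum_{j\in\J}b_j .
\]
Sums of the $I_j$ or $b_j$ always run over $\J$. Both quantities vanish for $j\ge0$. Straight segments and H\"older's inequality give
\begin{equation}\label{eq:holder}
I_j\le C_mb_j,\qquad b_j\le CN^\alpha2^{j(1-d(1-\alpha))}.
\end{equation}
Concatenating the stages and using Lemma \ref{lem:snap}, we find for $j\in\J$
\begin{equation}\label{eq:concat}
I(A)\le\sum_{l<j}I_l+I(A,2^j)+Cb_j,\qquad I(A,C2^j)\le\sum_{l\ge j}I_l .
\end{equation}
(For the first inequality, start at a level $l_0$ at cost $CN2^{l_0}$ and let $l_0\to-\infty$.)

Dyadic irrigation goes back to Xia \cite{Xia}, and the random translation used below is in the spirit of Arora \cite{Ar}. We need an error which does not grow with the number of levels.

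\begin{proposition}\label{prop:hier}
Let $0<\alpha<1$. For every $A$ and $m\ge2$ there is a hierarchy of step $m$ with
\[
\sum_jI_j\le\Big(1+\frac Cm\Big)I(A),\qquad b\le\frac Cm\,I(A).
\]
\end{proposition}

\begin{proof}
Let $L=\cup_i\lambda_i$ be an optimal tree, $\ell_i$ the length of $\lambda_i$, and $s(y)$ the distance from $y$ to $0$ along $L$. For $l\in\Z$ let
\[
\theta_l(y)=\#\{i:y\in\lambda_i,\ 2^l\le\ell_i-s(y)<2^{l+1}\}.
\]

\emph{Step 1.} We find $\kappa\colon L\to\Z$, taking finitely many values, such that
\begin{equation}\label{eq:tight}
\int_L\sum_{l\in\Z}(1+|l-\kappa|)\,\theta_l^\alpha\,d\Ha^1\le CI(A).
\end{equation}
For an integer $p\ge0$, let $\pi$ be a component of $\{2^p\le\theta<2^{p+1}\}$ of positive length. Two branches of mass at least $2^p$ merge into one of mass at least $2^{p+1}$. Hence $\pi$ is an arc directed towards the sink. The set $S_\pi$ of sources whose curves meet $\pi$ has fewer than $2^{p+1}$ elements, and at least $2^p$ of these curves contain $\pi$. For fixed $p$ the sets $S_\pi$ are disjoint, since $\theta$ is monotone along each curve. Put
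\[
\sigma_{i,p}=\Ha^1(\lambda_i\cap\{\theta<2^{p+1}\}),\qquad\rho_\pi=2^{-p}\sum_{i\in S_\pi}\sigma_{i,p}\ge\Ha^1(\pi).
\]
Since $\alpha<1$,
\begin{equation}\label{eq:rho}
\sum_p\sum_\pi2^{p\alpha}\rho_\pi\le\sum_i\sum_p2^{p(\alpha-1)}\sigma_{i,p}\le C\sum_i\int_{\lambda_i}\theta^{\alpha-1}=CI(A).
\end{equation}
On one hand $\int_\pi\theta_l\le2^{p+1}2^l$. On the other hand, a source counted by $\theta_l$ at a point of $\pi$ has $\sigma_{i,p}\ge2^l$, so $\theta_l\le2^{p-l}\rho_\pi$ on $\pi$. Using H\"older's inequality with the first bound, we obtain
\[
\int_\pi\theta_l^\alpha\le C\,2^{p\alpha}\rho_\pi\min\{2^l/\rho_\pi,\ \rho_\pi/2^l\}^\alpha .
\]
Set $\kappa=\lfloor\log_2\rho_\pi\rfloor$ on $\pi$. As $\alpha>0$, summing over $l$ and using \eqref{eq:rho} proves \eqref{eq:tight}.

\emph{Step 2.} For $j\in\Z$ define $s_i^j\in2^j\Z$ by $2^j\le\ell_i-s_i^j<2^{j+1}$, and let $y_i^j\in\lambda_i$ satisfy $s(y_i^j)=(s_i^j)_+$. Put
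\[
a_j=2^j\sum_{y\ne0}\#\{i:y_i^j=y\}^\alpha .
\]
Suppose $y_i^j=y\ne0$. For each $s\in(s(y),s(y)+2^{j-1})$, the source $i$ is counted by $\theta_{j-1}+\theta_j$ at a point $y'$ upstream of $y$ with $s(y')=s$. These upstream regions are disjoint for different $y$. By subadditivity $a_j\le2\int_L(\theta_{j-1}^\alpha+\theta_j^\alpha)$, and so
\begin{equation}\label{eq:suma}
\sum_{j\in\Z}a_j\le CI(A).
\end{equation}
In any hierarchy $|y_i^j-z_i^j|\le C2^j$, so each value of $y_i^j$ occurs with at most $C$ values of $z_i^j$. Also $y_i^j=0$ implies $|P_i|<2^{j+1}$, hence $z_i^j=0$. Therefore $b_j\le Ca_j$.

\emph{Step 3.} To estimate $I_j$, send the $i$-th mass straight from $z_i^j$ to $y_i^j$, along $L$ to $y_i^{j+m}$, and straight to $z_i^{j+m}$. The segments cost at most $C(a_j+a_{j+m})$. At $y\in\lambda_i$ give $i$ the \emph{label} $(j,z_i^{j+m})$, where $j\in\J$ is determined by $s_i^{j+m}<s(y)\le s_i^j$. Let $\Theta(y)$ be the sum over all labels of the $\alpha$-th power of the number of sources carrying that label at $y$. Then
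\[
\sum_jI_j\le\int_L\Theta\,d\Ha^1+C\sum_{j\in\J}a_j .
\]
Let $j_*\in\J$ satisfy $j_*\le\kappa(y)<j_*+m$. Call $l$ \emph{regular} at $y$ if $j_*<l<j_*+m$ and $B_{2^{l+1}}(y)$ lies in a single cube of level $j_*+m$. All the sources counted by $\theta_l(y)$ for some regular $l$ have the same label, with first entry $j_*$. For arbitrary $l$, the sources counted by $\theta_l(y)$ have $l-m\le j\le l$ and lie in $B_{2^{l+1}}(y)$, so they carry at most $C$ labels. Thus
\[
\Theta\le\theta^\alpha+C\sum_{l\text{ not regular}}\theta_l^\alpha .
\]
Choose $\J$ uniformly at random. Independently, translate the grid by a uniform vector in $[0,2^q)^d$, with an integer $q\ge\max\kappa+m$. The first regularity condition fails with probability at most $(1+|l-\kappa|)/m$. The probability that it holds and the second fails is at most $\frac Cm\sum_{k\ge1}2^{-k}$. By \eqref{eq:tight} and \eqref{eq:suma},
\[
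\mathbb E\Big[\int_L\sum_{l\text{ not regular}}\theta_l^\alpha+\sum_{j\in\J}a_j\Big]\le\frac Cm\,I(A),
\]
and any outcome not exceeding the mean gives the required hierarchy.
\end{proof}

The quantity $b$ also controls the energy due to the boundary data.

\begin{lemma}\label{lem:tips}
For every hierarchy of step $m$, $\D(A)\le C_mb$.
\end{lemma}

\begin{proof}
Let $j_i$ be the largest $j\in\J$ with $z_i^j\ne0$, so that $2^{j_i+1}\le|P_i|\le C_m2^{j_i}$. If $|X-P_i|<2^{j_i}$, then $h_{P_i}(X)\le2/|X-P_i|$. Otherwise $|X-P_i|\ge c_m\max\{|P_i|,|X|\}$. Hence $h_{P_i}^d\le C_m\sum_{j\in\J,\,j\le j_i}\phi_{j,z_i^j}$, where
\[
\phi_{j,z}=2^{-jd}\mathbf 1_{B_{C2^j}(z)}+\min\{|X|^{-1},2^j|X|^{-2}\}^d .
\]
Since $d<n<2d$, we have $\int_{\R^n}\phi_{j,z}\le C2^j$. Now apply \eqref{eq:tri}.
\end{proof}

\section{Variational approximation with many terminals}\label{sec:approx}

In this section we prove Theorems \ref{thm:main} and \ref{thm:loss}. We begin with a local lower bound valid for any number of fields.

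\subsection{Ginzburg--Landau functionals with prescribed fluxes}

Let $Q\subset\R^n$ be a closed unit cube and let $1/\delta\in\mathbb N$. Divide $\partial Q$ into closed $d$-dimensional cubes $q$ of side $\delta$, called \emph{tiles}, with centres $c_q$ and the boundary orientation. Let $\Sigma=\cup_q\partial q$. For $u\in C^1(Q;\R^d)$ and a continuous $g\ge0$, set
\[
f(u,q)=\frac1{\omega_d}\int_qJu,\qquad[g]_Q=\int_Qg+\int_{\partial Q}g\,d\Ha^d+\int_\Sigma g\,d\Ha^{d-1}.
\]
The fluxes $f(u,q)$ sum to zero by Stokes' theorem. If $|u|=1$ on $\partial q$, then $f(u,q)$ is the degree of $u|_{\partial q}$.

\begin{proposition}\label{prop:cube}
Given $\delta$ and $K,\tau>0$, the following holds for all sufficiently small $\eps$. Let $(u_i)$ be any finite family in $C^1(Q;\bar B_1^d)$ with $|u_i|=1$ on $\Sigma$ and $[e_\eps(u_i)]_Q\le K|\log\eps|$, and let $E=\Psi((e_\eps(u_i))_i)$. Then there are integral $1$-currents $M_i$ with $\partial M_i=\sum_qf(u_i,q)\delta_{c_q}$, and a set $G\subset Q$ with $|G|\le\tau$, such that
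\[
\beta|\log\eps|\,\|M\|_\Psi\le\int_GE+\delta\int_QE+n\delta\int_{\partial Q}E .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Consider a sequence of single maps $u_\eps$ satisfying the assumptions. Passing to a subsequence, let $\mu$ and $\mu_q$ be the limits of $e_\eps(u_\eps)/(\beta|\log\eps|)$ as measures on $Q$ and on $q$.

Extend $u_\eps|_q$ to a larger ball of its hyperplane, constantly along rays from $c_q$. Outside $q$ the extension is sphere valued, so its Jacobian vanishes. The energy added within distance $\sigma$ of $q$ is at most $C_{\delta,K}\sigma|\log\eps|$. By Theorem \ref{thm:ABO} with $k=0$, the Jacobians $\omega_d^{-1}J(u_\eps|_q)$ converge to a finite integer combination $\nu_q$ of Dirac masses in $q$, with
\[
|\nu_q|\le\mu_q,\qquad\nu_q(q)=\lim f(u_\eps,q).
\]
In particular, for small $\eps$ the fluxes of admissible maps are uniformly bounded.

Next extend $u_\eps$ to a ball containing $Q$, constantly along rays from the centre of $Q$. The same bound holds for the added energy. Theorem \ref{thm:ABO} with $k=1$ gives a limit current without boundary in the ball. Outside $Q$, the Jacobian is the pull-back of $J(u_\eps|_{\partial Q})$ by the radial projection, so there the limit consists of the rays issuing from the atoms of $\sum_q\nu_q$. Its restriction $M$ to $Q$ therefore satisfies, with a suitable orientation,
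\[
\partial M=\sum_q\nu_q,\qquad|M|\le\mu .
\]

\emph{Step 2.} Maps whose fluxes all vanish can be discarded, taking $M_i=0$. For the remaining family we take $G=\{E>\tau^{-1}\int_QE\}$. Suppose that the conclusion fails along a sequence $\eps\to0$, with families of $N=N_\eps\ge1$ maps.

Classify the maps by their flux vector $a=(a_q)_q\ne0$. By Step 1 there are boundedly many classes. Along a subsequence the same classes occur, and their proportions converge to numbers $w_a$. Let $\Psi_w(f)=(\sum_aw_af_a^{1/\alpha})^\alpha$, or $\max_af_a$ if $\alpha=0$, and let $\tilde E=E/(\beta N^\alpha|\log\eps|)$. Along a further subsequence, $\int_G\tilde E$, $\int_Q\tilde E$ and $\int_{\partial Q}\tilde E$ have limits $x_1,x_2,x_3$. Since the conclusion fails,
\begin{equation}\label{eq:fail}
x_1+\delta x_2+n\delta x_3\le\|M'\|_{\Psi_w}
\end{equation}
for every family $M'=(M'_a)$ of integral currents with $\partial M'_a=\sum_qa_q\delta_{c_q}$. In particular the limits are finite, and $\tilde E\le\Lambda$ on $Q\setminus G$ for some $\Lambda$ independent of $\eps$.

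Fix a finite $p\in(1,1/\alpha]$ and $\sigma>0$. Replace every map by a representative of its class, and let $\hat E$ be the resulting normalized density. By Lemma \ref{lem:rep} the representatives can be chosen so that
\begin{equation}\label{eq:choice}
\int_G\hat E+\frac{n\delta}2\int_{\partial Q}\hat E+\sigma\int_{Q\setminus G}\hat E^p\le x_1+\frac{n\delta}2x_3+\sigma\Lambda^p+o(1).
\end{equation}
Apply Step 1 to each representative, obtaining $M_a$ and $\nu_{a,q}$. As $\Psi_w$ is convex, monotone and $1$-homogeneous, any weak$^*$ limit of $\hat E\,dX$ dominates the $\Psi_w$-mass measure of $M=(M_a)$. This measure is singular, whereas $\hat E\mathbf 1_{Q\setminus G}$ is bounded in $L^p$ and has absolutely continuous limits. Using the same semicontinuity on the tiles, we get
\[
\|M\|_{\Psi_w}\le\liminf\int_G\hat E,\qquad
\sum_q\sum_{X\in q}\Psi_w\big((|\nu_{a,q}(\{X\})|)_a\big)\le\liminf\int_{\partial Q}\hat E .
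\]
Join each atom of $\nu_{a,q}$ to $c_q$ by a segment with the corresponding multiplicity. These segments have length at most $n\delta/2$. By \eqref{eq:choice} we obtain a family $M'$, admissible in \eqref{eq:fail}, with
\[
\|M'\|_{\Psi_w}\le x_1+\tfrac{n\delta}2x_3+\sigma\Lambda^p .
\]
Letting $\sigma\to0$ in \eqref{eq:fail} gives $x_2=x_3=0$, hence $x_1=0$ and $\|M'\|_{\Psi_w}\le\sigma\Lambda^p$. But every $M'_a$ has nonzero boundary supported on tile centres, so it has mass at least $\delta/2$. Thus $\|M'\|_{\Psi_w}\ge\delta/2$, a contradiction for small $\sigma$.
\end{proof}

\subsection{Uniform bounds for the functionals $F_\eps$}

\textbf{Lower-bound inequality.} We apply Proposition \ref{prop:cube} to mollifications of the fields, on grids chosen by averaging as in \cite{ABO}. Because the sets $G$ are small, the contributions of different ranges of scales can be added.

\begin{proposition}\label{prop:lower}
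There is a function $\zeta(\eps)\to0$, depending only on $d,\alpha,W$, such that for every configuration
\[
\F_\eps(A)\ge\beta\int_\eps^1I(A,r)\,\frac{dr}r-\zeta(\eps)|\log\eps|\,I(A)-C\D(A).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one range of scales.} Let $U$ be admissible with finite energy. By truncation we may assume $|u_i|\le1$. For $t<0$ write $\iota(X)-\iota(P_i)=(Z',Z_n)$ and set $u_i=Z'/\max\{|Z'|,|Z_n|\}$. This extension has trace $v_{P_i}$, satisfies $|Du_i|\le Ch_{P_i}$, and has modulus one where $|t|h_{P_i}\le1/2$. Put $e_i=e_\eps(u_i)$ in $\Omega$ and $e_i=Ch_{P_i}^d\ge\frac1d|Du_i|^d$ outside. Then $E=\Psi((e_i)_i)$ satisfies
\[
\E:=\int_{\R^n}E\le F_\eps(U)+C\D(A).
\]
Let $\av g_r(X)$ be the mean of $g$ on $B_r(X)$. Call a set $H$ \emph{$\tau$-sparse above $r$} if $\av{\mathbf 1_H}_\rho\le\tau$ for all $\rho\ge r$. Fix integers $k\ge1$ and $1/\eta\ge4$, and put $L=|\log\eps|$ and $r_j=\eps^{1-j/k}$.

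\emph{Claim.} Let $\eps<\eps_0(k,\eta)$ and $0\le j<k$. If $H$ is $k\eta^2$-sparse above $r_j$, there is a set $H'$, $\eta^2$-sparse above $r_{j+1}$, with
\begin{equation}\label{eq:claim}
\frac{\beta L}k\,I(A,r_{j+1})\le\int_{H'\setminus H}E+C_k\eta\,\E+\eta L\,I(A).
\end{equation}

Apply the claim for $j=0,\dots,k-1$, each time with $H$ the union of the sets already produced. The sets $H'\setminus H$ are disjoint. By monotonicity of $I(A,\cdot)$,
\[
\beta\int_\eps^1I(A,r)\frac{dr}r\le\frac{\beta L}k\Big(I(A)+\sum_{j=1}^kI(A,r_j)\Big)\le(1+C_k\eta)\E+\Big(\frac\beta k+k\eta\Big)LI(A).
\]
The left side is at most $\beta LI(A)$, so the proposition follows by taking $k$ large and then $\eta$ small.

It remains to prove the claim. Energies and costs both scale like lengths. We may thus dilate so that $r_{j+1}$ becomes $L$ and $r_j$ becomes $r=\eps^{1/k}L\to0$. The dilated core radius is at most $r$. We keep the other notation.

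\emph{Step 2: mollification.} Take a $C^1$ map $\Pi\colon\bar B_1^d\to\bar B_1^d$ with Lipschitz constant at most $1+2\eta$ and $\Pi(y)=y/|y|$ for $|y|\ge1-\eta$. Let $w_i=\Pi(\av{u_i}_r)\in C^1$ and $g_i=\av{e_i}_{2r}$. Call $X$ \emph{far} for $i$ if $t\ge-2$ and $|X|,|X-P_i|\ge20$. At such a point $|u_i|=1$ on $B_r(X)\setminus\Omega$, and Poincar\'e's inequality gives
\[
1-|\av{u_i}_r|\le C(r^d\av{e_i}_r)^{1/2}+C(r^d\av{e_i}_r)^{1/d}.
\]
Consequently, at far points,
\begin{equation}\label{eq:defect}
|w_i|\ne1\quad\Longrightarrow\quad\av{e_i}_r\ge c_\eta r^{-d}.
\end{equation}
Split $|Du_i|$ into its parts on $H^c$ and on $H$. By $(x+y)^d\le x^d+d\,y(x+y)^{d-1}$ and H\"older's inequality,
\[
\av{|Du_i|}_r^d\le\av{|Du_i|^d\mathbf 1_{H^c}}_r+d\,\av{\mathbf 1_H}_r^{1-1/d}\av{|Du_i|^d}_r ,
\]
and $\av{\mathbf 1_H}_r^{1-1/d}\le C_k\eta$. Let $\eps'=C_\eta r$, with $C_\eta$ so large that \eqref{eq:defect} yields $W(w_i)/\eps'^{\,d}\le\eta\av{e_i}_r$. Then $L':=|\log\eps'|=(1+o(1))L/k$, and at far points
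\begin{equation}\label{eq:moll}
e_{\eps'}(w_i)\le\av{e_i\mathbf 1_{H^c}}_r+C_k\eta\,g_i\le C_kg_i .
\end{equation}

\emph{Step 3: the grid.} Take a grid of unit cubes with tiles of side $\eta$. Since $\int\Psi(g)\le\E$, averaging over translations gives a grid with
\begin{equation}\label{eq:grid}
\sum_Q\int_{\partial Q}\Psi(g)\le C\E,\qquad\sum_Q[\Psi(g)]_Q\le C_\eta\E .
\end{equation}
Keep only the cubes meeting $\{t>-1\}$. Their union is $\{t\ge-t_0\}$, with $1\le t_0<2$. Keep only the sources with $|P_i|>L$, since in the definition of $I(A,L)$ the others may be moved to $0$. If $N'$ sources remain, \eqref{eq:basic} applied to them gives $LN'^\alpha\le I(A)$.

A cube is \emph{terminal} for $i$ if it meets $B_{20}(P_i)\cup B_{20}(0)$. Any other cube is \emph{good} for $i$ if $[g_i]_Q\le KL'$, and \emph{bad} otherwise. If $Q$ is bad for $n_Q$ sources, Minkowski's inequality gives $KL'n_Q^\alpha\le[\Psi(g)]_Q$. Hence
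\begin{equation}\label{eq:bad}
L'\sum_Qn_Q^\alpha\le C_\eta\E/K .
\end{equation}
The constant $K$ will depend only on $\eta$. For small $\eps$ we have $|w_i|=1$ on the skeleton $\Sigma$ of each good cube. Indeed, otherwise \eqref{eq:defect} gives $g_i\ge c_\eta r^{-d}$ on a ball of radius $r$ centred on $\Sigma$, and then $[g_i]_Q\ge c_\eta/r>KL'$.

In each cube apply Proposition \ref{prop:cube}, with parameter $\eps'$, $\delta=\eta$ and $\tau=c\eta^3$, to the maps $w_i$ for which the cube is good. We obtain currents $M^Q=(M_i^Q)$ and sets $G_Q$. Put $G=\cup_QG_Q$ and $H'=\{\av{\mathbf 1_G}_r>\eta\}$. For $\rho\ge1$ we have $\av{\mathbf 1_{H'}}_\rho\le C\tau/\eta\le\eta^2$, if $c$ is small. By \eqref{eq:moll} and \eqref{eq:grid},
\begin{equation}\label{eq:good}
\beta L'\sum_Q\|M^Q\|_\Psi\le\int_{H^c}E\,\av{\mathbf 1_G}_r+C_k\eta\,\E\le\int_{H'\setminus H}E+C_k\eta\,\E .
\end{equation}

\emph{Step 4: construction of a network.} Fix $i$. In each good cube, decompose $M_i^Q$ without cancellation into loops and simple arcs between tile centres \cite[4.2.25]{Fe}, and keep the arcs. In each bad or terminal cube, take the segments from its centre to the points $c_q$, with real weights $f(w_i,q)$. This defines a flow on a finite graph. (There are finitely many bad cubes, and by \eqref{eq:defect} and $e_i\in L^1$ only finitely many fluxes are nonzero.) The contributions of adjacent cubes cancel, so the flow is conserved except at tile centres on the plane $\{t=-t_0\}$.

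At far points of this plane $\av{e_i}_r\le C$, so $|w_i|=1$. Nonzero fluxes on the plane therefore occur only on tiles meeting $B_{20}(P_i)$ or $B_{20}(0)$. Those near $P_i$ add up to the degree of $w_i$ on $\{|x-P_i|=20,\ t=-t_0\}$. There $w_i$ is uniformly close to the extension of Step 1, which is homotopic to $v_{P_i}$ as $t$ increases to $0$. So the degree is $\pm1$.

It follows that the graph contains a path from a terminal cube near $P_i$ to one near $0$. Take a subpath which joins tile centres of two such cubes and uses only edges of good and bad cubes. Complete it by a segment to $0$. The resulting curve starts within distance $C\le L$ of $P_i$.

Do this for every $i$. Each cube contains at most $C_\eta$ of the segments above, and there are at most $C_\eta$ different final segments, all of bounded length. Hence
\[
I(A,L)\le\sum_Q\|M^Q\|_\Psi+C_\eta\sum_Qn_Q^\alpha+C_\eta N'^\alpha .
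\]
Multiply by $\beta L'$ and use \eqref{eq:good}, \eqref{eq:bad} with $K$ large, and $LN'^\alpha\le I(A)$. We get
\[
\beta L'\,I(A,L)\le\int_{H'\setminus H}E+C_k\eta\,\E+C_\eta I(A),
\]
which gives \eqref{eq:claim} for small $\eps$.
\end{proof}

\textbf{Upper-bound inequality.} We use the height $t$ as a time variable and perform stage $j$ of a hierarchy at height about $2^j$.

\begin{proposition}\label{prop:upper}
For every configuration and every hierarchy of step $m$,
\[
\F_\eps(A)\le\beta\sum_jI_j\log_+\frac{2^j}\eps+\big(C|\log\eps|+C_m\big)\,b ,
\]
where $C$ does not depend on $m$.
\end{proposition}

\begin{proof}
\emph{Step 1: trajectories.} Each problem in the definition of $I_j$ has an optimal tree with at most $C_m$ edges, each of length at most $C_m2^j$. Number the edges so that each comes after those upstream of it. Divide $[2^j,2^{j+1}]$ into $C_m$ equal intervals, whose endpoints we call \emph{break times}. During the $k$-th interval, the masses using the $k$-th edge of their tree cross it at constant speed, and the others rest. All masses rest during $[2^{j+1},2^{j+m}]$. We obtain trajectories $\gamma_i\colon[0,\infty)\to\R^d$ with
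\[
\gamma_i(0)=P_i,\qquad\gamma_i(2^j)=z_i^j\ \ (j\in\J),\qquad|\gamma_i'|\le C_m .
\]
Let $T_i$ be the first time at which $|\gamma_i(t)|=3t$. With $j_i$ as in Lemma \ref{lem:tips}, $\gamma_i$ vanishes at time $2^{j_i+1}\le|P_i|$. Using also $|\gamma_i(t)-P_i|\le C_mt$, we find
\[
c_m|P_i|\le T_i\le|P_i|,\qquad c_m|P_i|\le|\gamma_i(t)|\le C_m|P_i|\quad(t\le T_i).
\]
On $[T_i,2T_i]$ we redefine $\gamma_i(t)=(2-t/T_i)\gamma_i(T_i)$, so that $|\gamma_i'|=3$ there.

\emph{Step 2: fields.} We drop the index $i$. The vortex will follow the graph of $\gamma$ up to $(0,2T)$ and return to the origin along the vertical axis. Let $\rho(t)$ be the distance from $t$ to the set formed by $0$, $T$, $2T$ and the break times before $T$. Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $t<T$ put
\[
y=x-\gamma+\chi\Big(\frac{|x-\gamma|}\rho\Big)(S-\mathrm{Id})(x-\gamma),\qquad S=(\mathrm{Id}+\gamma'\otimes\gamma')^{-1/2},
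\]
and put $y=x-\gamma$ if $\rho=0$ or $T\le t<2T$. Then $y$ is $C_m$-Lipschitz in $X$, and $c_m|x-\gamma|\le|y|\le|x-\gamma|$. Where $\chi=1$, the map $y$ is affine and $Dy\,Dy^{\top}=\mathrm{Id}$.

Let $\nu=\gamma/|\gamma|$, which is constant on $[T,2T)$ and is extended to $2T$ by continuity. Let $R=8(\max_{[0,2T]}|\gamma|+2T)\le C_m|P|$. For $|X|\le R$ define
\[
w=v_{\gamma(t)}\big(\gamma(t)+y\big)\quad\text{if }t<2T,\qquad w=-\nu(2T)\quad\text{if }t\ge2T .
\]
For $|X|\ge R$ let $w$ be the unit vector in the direction of
\[
\frac{|\gamma(\bar t)|\,x}{|x|^2+(t-2T)_+^2}-\nu(\bar t),\qquad\bar t=\min\{t,2T\}\,(2-|X|/R)_+ .
\]
The first term here has norm less than $1/2$. The definitions match, $w=v_P$ on $\{t=0\}$, and $w$ is locally Lipschitz away from the vortex.

Set $\Delta=\min\{|x|,|x-\gamma(t)|\}$ and $\mathcal N=\{0<t<2T,\ \Delta<t\}\subset B_R$. We claim that
\begin{equation}\label{eq:Dw}
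|Dw|\le\begin{cases}
\sqrt{d-1}/|y|+C_m/t&\text{if }t<T,\ |x-\gamma|<\rho/2,\\
C_m/\Delta&\text{if }t<T,\ |x-\gamma|<t,\\
C/\Delta+C_m/t&\text{elsewhere in }\mathcal N,\\
C_mh_P&\text{outside }\mathcal N .
\end{cases}
\end{equation}
Indeed, for $|y|\le|p|/3$ the map $V(p,y)=v_p(p+y)$ satisfies $|D_yV|\le\sqrt{d-1}/|y|+C/|p|$ by \eqref{eq:dv}. It also satisfies $|D_pV|\le C/|p|$, because $\iota(p+y)-\iota(p)$ has norm at least $c|y||p|^{-2}$ and $p$-derivative at most $C|y||p|^{-3}$. Since $|\gamma|\ge3t$ for $t<T$, the first two bounds follow.

At all other points of $B_R$ with $t<2T$ we have $w=v_{\gamma(t)}(x)$. By \eqref{eq:dv}, $|Dw|\le C/\Delta+|\partial_tw|$ there. If $t<T$, then $|\partial_tw|\le C_m(|\gamma|^{-1}+|x-\gamma|^{-1})$. If $t>T$, then $w$ is the direction of $|\gamma|\iota(x)-\nu$, a vector of norm $|x-\gamma|/|x|$, so $|\partial_tw|\le3/|x-\gamma|$. This gives the third bound.

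If $t<2T$ and $\Delta\ge t$, then $|X|\le2|x|$ and $|X-P|\le C_m|x-\gamma|$. Hence in $B_R\setminus\mathcal N$
\[
|Dw|\le C_m\big(|X|^{-1}+|X-P|^{-1}+|P|^{-1}\big)\le C_mh_P .
\]
Outside $B_R$ the explicit formula gives $|Dw|\le C_m|P|/|X|^2\le C_mh_P$. This proves \eqref{eq:Dw}.

Finally let $\eps_t=\min\{\eps,t,2T-t\}$. Set $u=w\min\{1,\Delta/\eps_t\}$ for $0<t<2T$, and $u=w$ otherwise. On $\{\Delta<\eps_t\}$ we have $e_\eps(u)\le C_m\eps_t^{-d}$, and elsewhere $|u|=1$. We integrate \eqref{eq:Dw} over horizontal slices. In the first region $dx=\sqrt{1+|\gamma'|^2}\,dy$, and
\[
\frac1d\int_{c_m\eps_t<|y|<t}\Big(\frac{\sqrt{d-1}}{|y|}+\frac{C_m}t\Big)^ddy\le\beta\log_+\frac t\eps+C_m .
\]
Since $t\le2$, we conclude that for a.e.\ $t\in(0,2T)$
\begin{equation}\label{eq:slice}
\int_{\{x:(x,t)\in\mathcal N\}}e_\eps(u)\,dx\le\beta|\gamma'(t)|\log_+\frac t\eps+C|\log\eps|+C_m\log\frac{2t}{\rho(t)} .
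\end{equation}
The map $u$ has finite energy, is locally Lipschitz away from three points, and has trace $v_P$. So it is admissible.

\emph{Step 3: summation.} By \eqref{eq:Dw} and Lemma \ref{lem:tips}, the parts of the densities $e_\eps(u_i)$ outside the sets $\mathcal N_i$ contribute at most $C_m\D(A)\le C_mb$ to $F_\eps(U)$.

The function $e_\eps(u_i)\mathbf 1_{\mathcal N_i}$ at height $t$ depends on $i$ only through the triple $(\gamma_i(t),\gamma_i'(t),T_i)$. For $j\in\J$, group the sources with $T_i>2^{j-m+1}$ according to $z_i^j$, which is nonzero for them. Members of such a \emph{$j$-group} have the same trajectory from time $2^{j-m+1}$ on, hence the same $T_i$. Moreover $2^j\sum_gn_g^\alpha\le b_j$, where the sum runs over the $j$-groups.

For $t\in(2^{j-m+1},2^{j+1}]$, apply \eqref{eq:tri} to the sources with $T_i>t$, classified by their triple. Among them, sources crossing the same edge of the same tree have the same future, so they lie in one class. Thus the first term of \eqref{eq:slice} contributes at most $\beta I_j\log_+(2^{j+1}/\eps)$. Every class is a union of $j$-groups, and for each group $\int\log(2t/\rho)\,dt\le C_m2^j$ over this range of $t$. So the other two terms contribute at most $(C|\log\eps|+C_m)b_j$.

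It remains to count the heights in $(T_i,2T_i)$ for the $j$-groups with $T_i\le2^{j+1}$. There $|\gamma_i'|=3$, so \eqref{eq:tri} and \eqref{eq:slice} again give at most $(C|\log\eps|+C_m)b_j$. Summing over $j$ and using $I_j\le C_mb_j$ completes the proof.
\end{proof}

\subsection{Behaviour of the minimal energy}

We can now prove \eqref{eq:law}.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$. There is a function $\zeta(\eps)\to0$, depending only on $d,\alpha,W$, such that for every $N$ and every configuration $A$ of $N$ sources
\[
\Big|\F_\eps(A)-\beta\int_\eps^1I(A,r)\,\frac{dr}r\Big|\le\zeta(\eps)\,|\log\eps|\,I(A).
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:hier} and Lemma \ref{lem:tips}, with $m=2$, give $\D(A)\le CI(A)$. The lower bound then follows from Proposition \ref{prop:lower}.

For the upper bound, fix $m$ and take the hierarchy of Proposition \ref{prop:hier}. Given $r$, apply the first inequality in \eqref{eq:concat} at the least $j\in\J$ with $2^j>r$. This yields $\sum_{2^l>r}I_l\le I(A,r)+CI(A)/m$. Therefore
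\[
\sum_lI_l\log_+\frac{2^l}\eps=\int_\eps^1\sum_{2^l>r}I_l\,\frac{dr}r\le\int_\eps^1I(A,r)\,\frac{dr}r+\frac Cm|\log\eps|\,I(A).
\]
By Proposition \ref{prop:upper} the error is at most $(C|\log\eps|/m+C_m)I(A)$, and $m$ is arbitrary.
\end{proof}

For $\alpha>1-1/d$, let $d_\alpha$ be the irrigation distance between probability measures on $\bar B_1^d$. It metrizes weak convergence, and $d_\alpha(\frac1N\sum_i\delta_{P_i},\delta_0)=N^{-\alpha}I(A)$, see \cite{Xia,BCM}.

\begin{corollary}\label{cor:diffuse}
Let $1-1/d<\alpha<1$. Then, uniformly over all configurations,
\[
\frac{\F_\eps(A)}{\beta|\log\eps|}=I(A)+o(1)N^\alpha .
\]
In particular, if the empirical measures of configurations $A_\eps$ with $N_\eps$ sources converge weakly to $\mu$, then $\F_\eps(A_\eps)/(\beta N_\eps^\alpha|\log\eps|)\to d_\alpha(\mu,\delta_0)$, however fast $N_\eps$ grows.
\end{corollary}

\begin{proof}
By \eqref{eq:holder} and \eqref{eq:concat} with $m=2$, we have $I(A)-I(A,r)\le CN^\alpha r^{1-d(1-\alpha)}$ for $r\le1$. In particular $I(A)\le CN^\alpha$. Now apply Theorem \ref{thm:main}.
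\end{proof}

To describe the remaining exponents, put
\[
\mathcal R_\eps(A)=\frac{\F_\eps(A)}{\beta|\log\eps|\,I(A)} .
\]
A \emph{lattice of spacing} $h\in2^{\Z}$ is the family of centres of the $N=2^{kd}$ cubes of side $h$ which tile a cube contained in $\{\frac12\le|x|\le1\}$. Considering the disjoint balls $B_{h/2}(P_i)$, we see that it satisfies $I(A)\ge Nh/2$.

\begin{theorem}\label{thm:loss}
Let $0<\alpha<1$, and let $N_\eps\ge1$ satisfy $(1-\alpha)\log N_\eps/|\log\eps|\to s\in[0,\infty]$. Let $\mathcal A_\eps$ be the set of configurations with $N\le N_\eps$ and $\frac1N\sum_i|P_i|\ge\frac14$. Then, with $\Phi_\alpha$ as in \eqref{eq:Phi},
\[
\lim_{\eps\to0}\ \sup_{\mathcal A_\eps}\mathcal R_\eps=1,\qquad\lim_{\eps\to0}\ \inf_{\mathcal A_\eps}\mathcal R_\eps=\Phi_\alpha(s).
\]
\end{theorem}

\begin{proof}
The first limit follows from Theorem \ref{thm:main}, using $I(A,r)\le I(A)$ and the example of a single source. On $\mathcal A_\eps$ we have $I(A)\ge N^\alpha/4$ by \eqref{eq:basic}, so Corollary \ref{cor:diffuse} settles the case $\alpha>1-1/d$.

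Let $A_\eps\in\mathcal A_\eps$ and write $I=I(A_\eps)$. By Helly's theorem, along a subsequence $I(A_\eps,\eps^\sigma)/I$ converges for every $\sigma>0$ to a nondecreasing function $\varphi(\sigma)\in[0,1]$. Theorem \ref{thm:main} and \eqref{eq:basic} give
\begin{equation}\label{eq:profile}
\mathcal R_\eps(A_\eps)\to\int_0^1\varphi(\sigma)\,d\sigma,\qquad\varphi(\sigma)=1\quad\text{for }\sigma>s .
\end{equation}
This settles $s=0$. The case $s=\infty$ follows from the case of finite $s$ by monotonicity, so assume $0<s<\infty$.

\emph{Case $\alpha<1-1/d$.} The lower bound $(1-s)_+$ follows from \eqref{eq:profile}. For the converse, choose $s'<s$ with $s'd(1-\alpha)>s$. Take lattices with $N$ comparable to $N_\eps$ and $h$ comparable to $\eps^{s'}$. They exist because $hN^{1/d}\to0$, and they satisfy $N^\alpha=o(Nh)$. For $r\ge h$, move the sources to the centres of the largest dyadic subcubes allowed at resolution $r$, collect them dyadically, and send them to $0$ together. This gives
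\[
I(A,r)\le CNh\,(h/r)^{d(1-\alpha)-1}+N^\alpha .
\]
Since $I\ge Nh/2$, we get $\varphi=0$ on $(0,s')$. Now let $s'\to s$.

\emph{Case $\alpha=1-1/d$.} We first show that $\varphi$ is concave. Fix a large $m$ and take the hierarchies of Proposition \ref{prop:hier}. Define $\tilde b_j$ and $\tilde I_j$ like $b_j$ and $I_j$, but declaring every cube active. Only boundedly many cubes of each level are affected, so
\[
0\le\tilde b_j-b_j\le C2^jN^\alpha,\qquad|\tilde I_j-I_j|\le C_m2^jN^\alpha .
\]
Consider a cube of level $j+m$ containing $n_Q$ sources, distributed among its subcubes of level $j$ according to a probability vector $p=(p_c)$. Its contributions to $\tilde b_{j+m}$, $\tilde b_j$ and $\tilde I_j$ are $2^{j+m}n_Q^\alpha$ times $1$, $f(p)$ and $g(p)$ respectively. Here $g$ is continuous, being the optimal cost for fixed terminals with masses $p$. Moreover $f(p)=2^{-m}\sum_cp_c^\alpha\le1$, with equality only for the uniform vector. Let $g_m$ be the value of $g$ at that vector. By compactness $|g-g_m|\le1+C_m(1-f)$. Hence
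\begin{equation}\label{eq:crit}
\tilde b_j\le\tilde b_{j+m},\qquad|\tilde I_j-g_m\tilde b_{j+m}|\le\tilde b_{j+m}+C_m(\tilde b_{j+m}-\tilde b_j).
\end{equation}
Let $j_\sigma$ be the largest $j\in\J$ with $2^j\le\eps^\sigma$. Since $\tilde b_j$ is monotone and $\sum_{j\le0}\tilde b_j\le CI$, we have $\tilde b_{j_\sigma+m}=o(I)$ as $\eps\to0$. Thus each single $I_j$ with $j\le j_\sigma$ is $o(I)$. Using \eqref{eq:concat} and Proposition \ref{prop:hier}, and then summing \eqref{eq:crit}, we find
\begin{equation}\label{eq:convex}
\begin{aligned}
I-I(A_\eps,\eps^\sigma)&=\sum_{j<j_\sigma}I_j+O(I/m)+o(I)\\
&=g_m\sum_{j\le j_\sigma}\tilde b_j+O(I/m)+o(I),
\end{aligned}
\end{equation}
with the constant in $O(I/m)$ independent of $m$. As $\tilde b_j$ is nondecreasing, the last sum differs by $o(I)$ from its piecewise affine interpolation, which is convex in $\sigma$. Letting $\eps\to0$ and then $m\to\infty$ shows that $\varphi$ is concave on $(0,\infty)$. By \eqref{eq:profile}, $\varphi(\sigma)\ge\min\{1,\sigma/s\}$, and the integral of this function over $(0,1)$ is $\Phi_\alpha(s)$.

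To get equality, take lattices in a fixed cube of side $\ell$, with $N$ comparable to $N_\eps$. Then $h=\eps^{s+o(1)}$. In any hierarchy $\tilde b_{j_\sigma}=(1+o(1))\ell N^\alpha$, locally uniformly in $\sigma\in(0,s)$. By \eqref{eq:convex}, $\varphi$ is affine on $(0,s)$. With $m=2$, Proposition \ref{prop:hier} also gives $I\ge c_{s,\ell}N^\alpha|\log\eps|$, while \eqref{eq:holder} and \eqref{eq:concat} give $I(A_\eps,\eps^\sigma)\le CN^\alpha(1+\sigma|\log\eps|)$. So $\varphi(0^+)=0$. Being concave, $\varphi$ is continuous at $s$, and therefore $\varphi(\sigma)=\min\{1,\sigma/s\}$.
\end{proof}

Finally we turn to the Steiner problem. The proof of Proposition \ref{prop:hier} needs $\alpha>0$, but Propositions \ref{prop:lower} and \ref{prop:upper} do not, and for lattices a good hierarchy is explicit.

\begin{proposition}\label{prop:steiner}
Let $\alpha=0$, and let $A_\eps$ be lattices with $Nh\to\infty$ and $\log h/\log\eps\to s$. Then $\mathcal R_\eps(A_\eps)\to(1-s)_+$.
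\end{proposition}

\begin{proof}
We use the classical subadditivity argument (cf.\ \cite{St}). The Steiner length $S_k$ of $\{1,\dots,2^k\}^d$ satisfies $S_{k+1}+1\le2^d(S_k+1)$. Hence $2^{-kd}S_k$ converges to some $c_0\ge1/2$, and $I(A_\eps)=(c_0+o(1))Nh$.

Fix an even $m$, align the grid with the cube containing the lattice, and let $\J$ contain the level $j_0$ with $2^{j_0}=2^{-m/2}h$. For small $\eps$,
\[
I_{j_0}\le\big(2^{-md/2}S_{m/2}+C2^{-m/2}\big)Nh,\qquad b+\sum_{j\ne j_0}I_j\le C2^{-m/2}Nh+C .
\]
For the first bound, use a Steiner tree in each cube of level $j_0+m$. For the second, use straight segments when $j<j_0$ and dyadic trees when $j>j_0$.

Proposition \ref{prop:upper}, with $\eps\to0$ and then $m\to\infty$, gives $\limsup\mathcal R_\eps(A_\eps)\le(1-s)_+$. Lemma \ref{lem:tips} gives $\D(A_\eps)=O(I(A_\eps))$, and \eqref{eq:basic} gives $I(A_\eps,r)\ge(1-2r/h)I(A_\eps)$. The opposite inequality then follows from Proposition \ref{prop:lower}.
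\end{proof}

\begin{thebibliography}{99}

\bibitem{ABO} G.~Alberti, S.~Baldo and G.~Orlandi. Variational convergence for functionals of Ginzburg--Landau type. \emph{Indiana Univ. Math. J.}, 54:1411--1472, 2005.

\bibitem{Ar} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 45:753--782, 1998.

\bibitem{BJOS} S.~Baldo, R.~L.~Jerrard, G.~Orlandi and H.~M.~Soner. Convergence of Ginzburg--Landau functionals in three-dimensional superconductivity. \emph{Arch. Ration. Mech. Anal.}, 205:699--752, 2012.

\bibitem{BLMO} S.~Baldo, V.~P.~C.~Le, A.~Massaccesi and G.~Orlandi. Energy minimizing maps with prescribed singularities and Gilbert--Steiner optimal networks. arXiv:2112.12511.

\bibitem{BCM} M.~Bernot, V.~Caselles and J.-M.~Morel. \emph{Optimal transportation networks: models and theory}. Lecture Notes in Mathematics 1955, Springer, 2009.

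\bibitem{BOO1} M.~Bonafini, G.~Orlandi and \'E.~Oudet. Variational approximation of functionals defined on 1-dimensional connected sets: the planar case. \emph{SIAM J. Math. Anal.}, 50:6307--6332, 2018.

\bibitem{BOO} M.~Bonafini, G.~Orlandi and \'E.~Oudet. Variational approximation of functionals defined on 1-dimensional connected sets in $\R^n$. \emph{Adv. Calc. Var.}, 14:541--553, 2021.

\bibitem{BLS} M.~Bonnivard, A.~Lemenant and F.~Santambrogio. Approximation of length minimization problems among compact connected sets. \emph{SIAM J. Math. Anal.}, 47:1489--1529, 2015.

\bibitem{CO} G.~Canevari and G.~Orlandi. Topological singular set of vector-valued maps, II: $\Gamma$-convergence for Ginzburg--Landau type functionals. arXiv:2003.01354.

\bibitem{CFM} A.~Chambolle, L.~A.~D.~Ferrari and B.~Merlet. Variational approximation of size-mass energies for $k$-dimensional currents. arXiv:1710.08808.

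\bibitem{CGOS} S.~Conti, M.~Goldman, F.~Otto and S.~Serfaty. A branched transport limit of the Ginzburg--Landau functional. arXiv:1704.02764.

\bibitem{Fe} H.~Federer. \emph{Geometric measure theory}. Springer, 1969.

\bibitem{Gi} E.~N.~Gilbert. Minimum cost communication networks. \emph{Bell System Tech. J.}, 46:2209--2227, 1967.

\bibitem{GKR} A.~Gupta, A.~Kumar and T.~Roughgarden. Simpler and better approximation algorithms for network design. In \emph{Proc. 35th ACM Symposium on Theory of Computing}, 2003.

\bibitem{Mo} A.~Monteil. Uniform estimates for a Modica--Mortola type approximation of branched transportation. arXiv:1503.03735.

\bibitem{OS} \'E.~Oudet and F.~Santambrogio. A Modica--Mortola approximation for branched transport and applications. \emph{Arch. Ration. Mech. Anal.}, 201:115--142, 2011.

\bibitem{St} J.~M.~Steele. Subadditive Euclidean functionals and nonlinear growth in geometric probability. \emph{Ann. Probab.}, 9:365--376, 1981.

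\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.}, 5:251--279, 2003.

\end{thebibliography}
\end{document}
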